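# OPTIMAL TEST-TIME ADAPTATION AGAINST ADAPTIVE ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time adaptation has been proposed as a way to improve on adversarial training. In Bayesian linear regression, a linear model adapted to the test input is known to have lower adversarial risk than the best fixed linear model. However, that estimator is adapted to the clean input, which a deployed model does not see, and it is compared with linear models only. We remove both restrictions and find the exact optimum. Suppose that the model sees only a batch of $b$ attacked inputs and that the attacker knows the adaptation rule. Then the smallest asymptotic TRADES risk over all rules is $\tau^2(1-q\kappa_b)$, where $\tau^2$ is the risk of the best linear model and $\tau^2(1-q)$ is the clean Bayes risk. The universal constants $\kappa_b$ increase strictly from about $0.146$ to $1/5$, so adapting to two inputs already beats every fixed model, linear or not. The optimal rule adapts a single scalar. The result needs only four moments of the inputs and holds for all budgets $\varepsilon\gg d^{-1/4}$, a range that cannot be enlarged.

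## 1 INTRODUCTION

*Adversarial Training* (AT) (Madry et al., 2018) and TRADES (Zhang et al., 2019) produce a model that stays fixed at test time. The paper *Test-Time Adaptation for Better Adversarial Robustness*, cited below as [TTA], argues that this is suboptimal. Its main theorem (Theorem 3.1 there) concerns Bayesian linear regression with $n/d\to c\in(0,1)$ and a constant $\ell_2$ budget $\varepsilon$. AT and the best fixed linear model both have adversarial risk $\tau^2$, the risk of predicting zero. A linear model adapted to the test input has risk
$$\tau^2\Big(1-\frac{q}{1+\varepsilon^2}\Big),\tag{1}$$
where $q$ is the fraction of the signal that can be learned from the training set.

However, Eqn (1) is obtained by adapting to the *clean* input and freezing the model before the attack. Theorem 3.2 of [TTA] allows a corrupted input, but only for one prescribed perturbation. As we show in Section 3, the same estimator has risk of order at least $d$ when it adapts to the received input and the attacker knows this. Moreover, a model adapted to a single input is just a fixed nonlinear function. A comparison with linear models therefore cannot tell whether adaptation is needed or nonlinearity would suffice.

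We answer this question by minimizing the same risk over all adaptation rules. Our contributions are the following.

1. We determine the optimal adversarial risk for every batch size, every $c>0$ and every TRADES weight. We also allow the defender a trusted partial view of the clean input. The two Bayes risks computed in [TTA] are endpoint cases of our theorem, and the optimum is strictly smaller at both.

2. We prove that adaptation on attacked inputs strictly beats all fixed models, and we give an explicit optimal rule.

3. For the worst-case squared error, we find the exact trade-off with clean accuracy for large batches. At Bayes-optimal clean accuracy, adaptation keeps this error bounded, while it diverges for every fixed model.

4. We show that our formulas for the optimal risks hold for all admissible input laws if and only if $\varepsilon d^{1/4}\to\infty$.

## 2 RELATED WORK

**Adversarial Risk in Regression.** Javanmard et al. (2020), Xing et al. (2021) and Dohmatob & Scetbon (2023) characterize the trade-off between accuracy and robustness for linear predictors. Bahmani (2024) gives lower bounds for arbitrary fixed predictors. One of them couples two identically distributed samples, a device that we also use for large batches. Peng & Yang (2025) obtain minimax rates in nonparametric regression. The closest work is [TTA], from which we take the model, the risk and the calculation of $q$.

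**Test-time Adaptation.** Test-time training (Sun et al., 2020) and test-time normalization (Schneider et al., 2020) were developed for distribution shift. Adaptive attacks remove most of the gains reported for test-time defenses (Chen et al., 2021; Croce et al., 2022). Our attacker perturbs a whole batch with knowledge of the defense, as in the transductive threat models of Chen et al. (2021) and Montasser et al. (2022). The latter prove transductive guarantees for VC classes. The former already separate transductive from inductive defenses in a Gaussian classification problem. By contrast, we compute the exact optimum at each batch size, in a model where test inputs carry no information about the unknown parameter.

**Concentration and Transport.** Concentration of measure is a known source of adversarial examples (Fawzi et al., 2018; Mahloujifar et al., 2019; Dohmatob, 2019). Bhagoji et al. (2019) and Pydi & Jog (2020) use optimal transport to construct attacks that do not depend on the classifier. Our lower bounds combine these two ideas, using the coupling method of Marton (1986) and the theorem of Strassen (1965).

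## 3 THEORY OF OPTIMAL TEST-TIME ADAPTATION

In this section, we define three classes of prediction rules and compute the optimal risk of each.

We use the model of [TTA]. The response is $y=\mathbf x^\top\boldsymbol\theta_*+\xi$, where $\boldsymbol\theta_*\sim\mathcal N(0,\tau^2\mathbf I_d)$, $\xi\sim\mathcal N(0,\sigma^2)$ and $\mathbf x$ are independent and $\tau,\sigma>0$. The coordinates of $\mathbf x$ are i.i.d., with a law that may depend on $d$, and
$$\mathbb Ex^i=0,\qquad \mathbb E(x^i)^2=1/d,\qquad \mathbb E(\sqrt d\,x^i)^4\le M.$$
The training set $D=(\mathbf X,\mathbf Y)$ holds $n$ samples, with $\mathbf X\in\mathbb R^{d\times n}$. All limits are taken as $n,d\to\infty$ with $n/d\to c\in(0,\infty)$. With $\lambda=\sigma^2/\tau^2$ and $\Delta=(1+c+\lambda)^2-4c$, put
$$\widehat{\boldsymbol\theta}=\mathbb E[\boldsymbol\theta_*|D]=\mathbf X(\mathbf X^\top\mathbf X+\lambda\mathbf I_n)^{-1}\mathbf Y,\qquad q=\frac{1+c+\lambda-\sqrt\Delta}{2}\in(0,1).$$

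To include the setting of [TTA], we let each test input come with a *trusted view* $\mathbf v\in\mathbb R^d$ that the attacker cannot change. The pairs $(x^i,v^i)$ are i.i.d., and
$$\rho=\mathbb E\big\|\mathbb E[\mathbf x|\mathbf v]\big\|^2\in[0,1]$$
does not depend on $d$. The realistic case is a constant $\mathbf v$, with $\rho=0$. The adapted estimator of [TTA] uses $\mathbf v=\mathbf x$, with $\rho=1$.

A test batch $B=(\mathbf x_1,\dots,\mathbf x_b)\in\mathbb R^{d\times b}$ and its views $V$ consist of $b$ fresh independent copies of $(\mathbf x,\mathbf v)$. The attacker may replace $B$ by any $B^\star$ with $\|\mathbf x_j^\star-\mathbf x_j\|\le\varepsilon$ for all $j$.

**Definition 3.1** (Rules and Risks). *A rule is a Borel map from $(D,V,B^\star)$ to a vector of predictions $F(B^\star)\in\mathbb R^b$. For a fixed weight $\beta>0$, its natural and adversarial risks are*
$$R^{\rm nat}(F)=\frac1b\mathbb E\|F(B)-B^\top\boldsymbol\theta_*\|^2,\qquad R^{\rm adv}(F)=R^{\rm nat}(F)+\frac\beta b\,\mathbb E\sup_{B^\star}\|F(B^\star)-F(B)\|^2.$$

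**Remark.** For $b=\beta=1$, this is the averaged risk of [TTA, Definition 3.1]. Any fine-tuning on the received batch is part of $F$, so the supremum describes a fully adaptive attacker. The supremum is universally measurable, so its expectation is well defined.

**Definition 3.2** (Three Classes). *A rule is frozen linear if $F_j(B^\star)=\mathbf x_j^{\star\top}\boldsymbol\theta_j(D,V)$. It is fixed if each $F_j$ depends on $B^\star$ only through $\mathbf x_j^\star$. We write $R_{\rm Lin}\ge R_{\rm Fix}\ge R_{\rm Ad}$ for the infimum of $R^{\rm adv}$ over frozen linear rules, fixed rules and all rules.*

**Remark.** Fixed rules include all trained networks, all methods that purify each input separately, and all methods that fine-tune separately on each input.

**Definition 3.3** (Radial Adaptation). *Let $Z\sim\mathcal N(0,\mathbf I_b)$ and $r=\|Z\|$. Define*
$$f(r)=\min\Big\{h,\frac{(r-\beta h)_+}{1+\beta}\Big\},\qquad \Psi_b(\mathbf z)=f(\|\mathbf z\|)\frac{\mathbf z}{\|\mathbf z\|},\qquad \kappa_b=\frac{\mathbb E[rf(r)]}{b},$$
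*where $\Psi_b(0)=0$ and $h=h_b>0$ solves*
$$\mathbb E\big(r-(1+2\beta)h\big)_+=\beta\,\mathbb E\big[h+f(r)\big].\tag{2}$$
*With $\mathbf a=\mathbb E[B|V]^\top\widehat{\boldsymbol\theta}$ and $s=\tau\sqrt{q(1-\rho)}$, the radial adaptation rule is*
$$F_{\rm opt}(B^\star)=\mathbf a+s\,\Psi_b\Big(\frac{B^{\star\top}\widehat{\boldsymbol\theta}-\mathbf a}{s}\Big).$$
*For $\rho=1$ we set $F_{\rm opt}=\mathbf a$.*

**Remark.** The quantity $h+f(r)$ is the median of $h$, $(r+h)/(1+\beta)$ and $2h$. Hence the right side of Eqn (2) increases continuously from $0$ to $\infty$ with $h$. The left side decreases continuously from $\mathbb Er$, so there is exactly one solution.

**Theorem 3.1** (Optimal Adaptation). *Let $b$ and $\varepsilon$ depend on $d$ in any way such that $\varepsilon d^{1/4}\to\infty$. Then*
$$R_{\rm Ad}=\tau^2\Big(1-q\big[\rho+(1-\rho)\kappa_b\big]\Big)+o(1),\qquad R_{\rm Fix}=\tau^2\Big(1-q\big[\rho+(1-\rho)\kappa_1\big]\Big)+o(1).$$
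*If $\varepsilon$ is constant, then also*
$$R_{\rm Lin}=\tau^2\Big(1-\frac{q\rho^2}{\rho+\beta\varepsilon^2}\Big)+o(1).$$
*The constants satisfy*
$$0<\kappa_1<\kappa_2<\cdots,\qquad \frac{b}{b+2}\le(1+4\beta)\kappa_b<1.\tag{3}$$
*The rule $F_{\rm opt}$ has risk $R_{\rm Ad}+o(1)$. Any other rule $F$ with this property satisfies $\frac1b\mathbb E\|F(B)-F_{\rm opt}(B)\|^2\to0$.*

Table 1: The gain $\Gamma$ in the optimal risk $\tau^2(1-q\Gamma)$, for $\beta=1$ and constant $\varepsilon$. Decimals come from solving Eqn (2) numerically and are not used in the proofs.

| Class | No trusted view | General $\rho$ | Clean input known |
|---|---|---|---|
| Frozen linear | $0$ [TTA] | $\rho^2/(\rho+\varepsilon^2)$ | $1/(1+\varepsilon^2)$ [TTA] |
| Fixed | $0.1463$ | $\rho+0.1463(1-\rho)$ | $1$ |
| Adaptive, $b=2$ | $0.1645$ | $\rho+0.1645(1-\rho)$ | $1$ |
| Adaptive, $b\to\infty$ | $1/5$ | $\rho+(1-\rho)/5$ | $1$ |

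**Remarks.** For every $\rho<1$ and $b\ge2$, **adaptation on attacked inputs strictly beats every fixed model, and the best fixed model strictly beats every frozen linear one.** The last column is easy, since a defender who knows the clean input can ignore the attacked one. The first column shows that, for $\varepsilon<2$, no rule reaches Eqn (1) without a trusted view.

In particular, consider running the estimator of [TTA] on the received input $\mathbf u$. It predicts $\mathbf u^\top\widehat{\boldsymbol\theta}\,\|\mathbf u\|^2/(\|\mathbf u\|^2+\varepsilon^2)$, which is bounded in probability at $\mathbf u=\mathbf x$. At $\mathbf u=\mathbf x+\varepsilon\widehat{\boldsymbol\theta}/\|\widehat{\boldsymbol\theta}\|$, Lemma A.1 shows that the prediction divided by $\sqrt d$ converges in probability to $\varepsilon\tau\sqrt q\,(1+\varepsilon^2)/(1+2\varepsilon^2)$. Its adversarial risk is therefore at least of order $d$.

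The gain over fixed models relies on the attacker choosing one $B^\star$ for the whole batch. An attacker allowed a separate $B^\star$ for each prediction could leave the other inputs clean, and the optimum would return to $R_{\rm Fix}$.

The next theorem shows that the benefit of adaptation is not special to the TRADES risk. Define the worst-case error and the excess natural risk by
$$R^{\rm wc}(F)=\frac1b\mathbb E\sup_{B^\star}\|F(B^\star)-B^\top\boldsymbol\theta_*\|^2,\qquad \mathcal E(F)=\frac1b\mathbb E\|F(B)-B^\top\widehat{\boldsymbol\theta}\|^2.$$

**Theorem 3.2** (Worst-case Error). *Suppose that there is no trusted view and that $\varepsilon d^{1/4}\to\infty$.*

*(a) Uniformly over all batch sizes and rules,*
$$R^{\rm wc}(F)\ge\tau^2-o(1),\qquad \sqrt{R^{\rm wc}(F)}+\sqrt{\mathcal E(F)}\ge\tau(1+\sqrt q)-o(1).$$

*(b) Let $b\to\infty$ and $\gamma\in[0,1]$. The rule that rescales $B^{\star\top}\widehat{\boldsymbol\theta}$ to length $\gamma\tau\sqrt{qb}$ has $\sqrt{R^{\rm wc}}\to\tau(1+\gamma\sqrt q)$ and $\sqrt{\mathcal E}\to(1-\gamma)\tau\sqrt q$.*

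*(c) Every sequence of fixed rules with $\mathcal E(F)\to0$ has $R^{\rm wc}(F)\to\infty$.*

**Remarks.** If only the worst-case error matters, no rule asymptotically beats predicting zero. If clean accuracy also matters, parts (a) and (b) give the entire optimal trade-off for large batches. **At Bayes-optimal clean accuracy, the best worst-case error is $\tau^2(1+\sqrt q)^2$ with adaptation and is unbounded without it.**

Theorem B.1 shows that the condition $\varepsilon d^{1/4}\to\infty$ in Theorem 3.1 cannot be weakened.

## 4 METHODOLOGY

### 4.1 RADIAL TEST-TIME ADAPTATION

Without a trusted view, $F_{\rm opt}$ is the ridge estimator multiplied by one scalar that is chosen at test time. Algorithm 1 takes $O(bd)$ operations and does not need to know $\varepsilon$.

---

**Algorithm 1** Radial Test-time Adaptation

---

**Input:** Ridge estimator $\widehat{\boldsymbol\theta}$; received batch $B^\star$; scale $s=\tau\sqrt q$; function $f$ of Definition 3.3

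**Output:** Predictions for $B^\star$

1: $r=\|B^{\star\top}\widehat{\boldsymbol\theta}\|/s$

2: $\boldsymbol\theta=(f(r)/r)\,\widehat{\boldsymbol\theta}$, with $\boldsymbol\theta=0$ if $r=0$

3: **return** $B^{\star\top}\boldsymbol\theta$

---

The vector of predictions always lies in a ball of radius $sh$. A fixed model can have all its predictions pushed to their extreme values at once. Under Algorithm 1, the predictions share one bound on their total size, so the attacker cannot make all of them extreme.

### 4.2 OPTIMAL ATTACKS

Our lower bounds come from randomized attacks that do not depend on the rule and never query it. Hiding the defense or masking its gradients therefore does not help. We do not claim that these attacks are computationally efficient.

For a fixed batch size, we first construct an optimal attack on the $b$ normalized ridge scores, which are nearly Gaussian (Lemma A.5). We then use concentration of measure to realize this attack by small changes of the inputs. For large batches, we reverse the sign of every score while preserving the law of the batch exactly, so that no test can detect the attack (Lemma A.4).

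## 5 CONCLUSION

In the linear model of [TTA], we have found the optimal adversarial risk over all test-time adaptation rules under fully adaptive attacks. Adaptation to a batch is strictly better than any fixed model, its benefit grows with the batch size, and rescaling the ridge estimator attains the optimum. The results are asymptotic and assume independent input coordinates. We make no empirical claims about deep networks.

## REFERENCES

[TTA] Test-time adaptation for better adversarial robustness. Manuscript.

S. Bahmani. A fundamental accuracy–robustness trade-off in regression and classification. arXiv:2411.05853, 2024.

Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

A. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

J. Chen, Y. Guo, X. Wu, T. Li, Q. Lao, Y. Liang, and S. Jha. Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.

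F. Croce, S. Gowal, T. Brunner, E. Shelhamer, M. Hein, and T. Cemgil. Evaluating the adversarial robustness of adaptive test-time defenses. *ICML*, 2022.

E. Dohmatob. Generalized no free lunch theorem for adversarial robustness. *ICML*, 2019.

E. Dohmatob and M. Scetbon. Robust linear regression: Phase-transitions and precise tradeoffs for general norms. arXiv:2308.00556, 2023.

A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

A. Javanmard, M. Soltanolkotabi, and H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

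O. Montasser, S. Hanneke, and N. Srebro. Transductive robust learning guarantees. *AISTATS*, 2022.

J. Peng and Y. Yang. Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267, 2025.

M. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

S. Schneider, E. Rusak, L. Eck, O. Bringmann, W. Brendel, and M. Bethge. Improving robustness against common corruptions by covariate shift adaptation. *NeurIPS*, 2020.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

Y. Sun, X. Wang, Z. Liu, J. Miller, A. Efros, and M. Hardt. Test-time training with self-supervision for generalization under distribution shifts. *ICML*, 2020.

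Y. Xing, R. Zhang, and G. Cheng. Adversarially robust estimate and risk analysis in linear regression. *AISTATS*, 2021.

H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, and M. Jordan. Theoretically principled trade-off between robustness and accuracy. *ICML*, 2019.

# A PROOFS OF THEOREMS

## A.1 PRELIMINARY: THE RIDGE SCORES

Let $\mathcal G$ be the $\sigma$-field generated by $(D,V)$. Write $\mathbf m(B)=B^\top\widehat{\boldsymbol\theta}$ and, when $\rho<1$, $\mathbf z(B)=(\mathbf m(B)-\mathbf a)/s$. Given $\mathcal G$, all entries of $B$ are independent.

**Lemma A.1.** *The following statements hold uniformly in $b$ and $F$.*

*(i) $\|\widehat{\boldsymbol\theta}\|^2/d\to\tau^2q$ in $L^1$, $\mathbb E\widehat\theta_i^4\le3\tau^4$, and $\mathbb Em_j^4=O(1)$.*

*(ii) $R^{\rm nat}(F)=\tau^2(1-q)+\mathcal E(F)+o(1)$.*

*(iii) Let $\rho<1$. Let $S_j=\mathbb E[z_j^2|\mathcal G]$, and let $\Lambda_j$ be the 2-Wasserstein distance between $\mathcal N(0,1)$ and the law of $z_j$ given $\mathcal G$. Then $S_j\to1$ in $L^1$, $\mathbb E\Lambda_j^2\to0$, and $\mathbb Ez_j^4=O(1)$.*

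*Proof.* (i) Given $\mathbf X$, we have $\widehat{\boldsymbol\theta}\sim\mathcal N(0,\tau^2\mathbf P)$, where $\mathbf P=\mathbf X(\mathbf X^\top\mathbf X+\lambda\mathbf I_n)^{-1}\mathbf X^\top\preceq\mathbf I_d$. The Marchenko–Pastur theorem holds for independent entries under Lindeberg's condition (Bai & Silverstein, 2010, Chapter 3), which our fourth moment bound implies. It gives
$$\frac1n{\rm Tr}(\mathbf X^\top\mathbf X+\lambda\mathbf I_n)^{-1}\to\frac{\sqrt\Delta-1+c-\lambda}{2c\lambda}$$
in probability. Hence the bounded variable ${\rm Tr}\,\mathbf P/d$ converges to $q$. Since ${\rm Var}(\|\widehat{\boldsymbol\theta}\|^2|\mathbf X)\le2\tau^4d$, the first claim follows. The second follows from $P_{ii}\le1$. The third follows from
$$\mathbb E[m_j^4|D]\le3\|\widehat{\boldsymbol\theta}\|^4/d^2+M\sum_i\widehat\theta_i^4/d^2.$$

(ii) Since $\mathbb E[\boldsymbol\theta_*|\mathcal G,B]=\widehat{\boldsymbol\theta}$, orthogonality gives
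$$R^{\rm nat}(F)-\mathcal E(F)=\mathbb E\|\boldsymbol\theta_*-\widehat{\boldsymbol\theta}\|^2/d=\tau^2-\mathbb E\|\widehat{\boldsymbol\theta}\|^2/d.$$

(iii) We have $S_j=s^{-2}\sum_i\widehat\theta_i^2\,{\rm Var}(x_j^i|v_j^i)$. Given $D$, its mean is $\|\widehat{\boldsymbol\theta}\|^2/(\tau^2qd)$ and its variance is at most $M\sum_i\widehat\theta_i^4/(s^4d^2)$. Thus $S_j\to1$ in $L^1$.

Given $\mathcal G$, the score $z_j$ is a sum of independent centered terms. The sum of their conditional fourth moments has expectation $O(1/d)$. Lyapunov's central limit theorem and the convergence of second moments give $\Lambda_j\to0$ in probability. The bound $\Lambda_j^2\le2S_j+2$ gives uniform integrability. Finally, $a_j=\mathbb E[m_j|\mathcal G]$, so $\mathbb Ez_j^4\le16\,\mathbb Em_j^4/s^4$. $\square$

## A.2 PRELIMINARY: CONCENTRATION AND COUPLINGS

For a probability measure $\mu$ on a Euclidean space, let $\omega_\mu(\varepsilon)$ be the supremum of $\min\{\mu(A),\mu(A')\}$ over Borel sets such that $\|\mathbf u-\mathbf u'\|>\varepsilon$ for all $\mathbf u\in A$ and $\mathbf u'\in A'$.

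**Lemma A.2.** *If $\mu=\bigotimes_i\mu_i$ and $M_4=\sum_i\int t^4d\mu_i(t)<\infty$, then*
$$\omega_\mu(\varepsilon)\le\bar\omega:=7200M_4/\varepsilon^4.$$

*Proof.* The case $M_4=0$ is trivial, so we may rescale to $M_4=1$. Let $A,A'$ be as above, with $\alpha=\min\{\mu(A),\mu(A')\}>0$. Let $\phi(t)=t\mathbf 1_{|t|\le1}$, applied to vectors coordinatewise, and put
$$Q(\mathbf u)=\sum_i\phi(u^i)^4,\qquad N(\mathbf u)=\|\mathbf u-\phi(\mathbf u)\|^2,\qquad T=\sqrt{8/\alpha}.$$
Under $\mu$, both $Q$ and $N$ have mean and variance at most $1$. The set where either exceeds $T$ therefore has measure at most $4/T^2=\alpha/2$. Remove it from $A$ and $A'$. Both sets keep measure at least $\alpha/2$.

We couple $\mathbf u\sim\mu$ and $\mathbf y\sim\nu=\mu(\cdot|A)$ by Marton's method. Let $g_i$ be the density, with respect to $\mu_i$, of $y^i$ given $y^1,\dots,y^{i-1}$. At step $i$, draw $(u^i,y^i)$ from a maximal coupling of $\mu_i$ and $g_i\mu_i$. Given the earlier steps, the mean of $(\phi(u^i)-\phi(y^i))^2$ is at most
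$$2\int\phi^2|g_i-1|\,d\mu_i\le2\Big(2\int\phi^4(1+g_i)\,d\mu_i\Big)^{1/2}\Big(\int(\sqrt{g_i}-1)^2d\mu_i\Big)^{1/2}.$$
The last integral is at most $\int g_i\log g_i\,d\mu_i$. Summing over $i$ and using Cauchy–Schwarz and the chain rule for relative entropy, we obtain
$$\mathbb E\|\phi(\mathbf u)-\phi(\mathbf y)\|^2\le2\sqrt{2\big(\mathbb EQ(\mathbf u)+\mathbb EQ(\mathbf y)\big){\rm KL}(\nu\|\mu)}\le4\sqrt{T\log(2/\alpha)}\le3T.$$
The last step uses $\log(2/\alpha)\le\sqrt{2/\alpha}=T/2$.

Couple $\mathbf y'\sim\mu(\cdot|A')$ to the same $\mathbf u$ in the same way. Since $N(\mathbf y),N(\mathbf y')\le T$, the triangle inequality in $L^2$ gives $\varepsilon\le(2+2\sqrt3)\sqrt T$. Hence $\varepsilon^4\le900T^2=7200/\alpha$. $\square$

For the conditional law of any fixed number $k$ of test inputs, we have $\mathbb EM_4\le kM/d$. Therefore
$$\mathbb E\bar\omega\to0\quad\text{when }\varepsilon d^{1/4}\to\infty.\tag{4}$$

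**Lemma A.3.** *Let $\nu,\nu'\le\mu$ be measures of equal mass. There is a measure $\pi$ with marginals $\nu$ and $\nu'$ such that $\pi(\|\mathbf u-\mathbf u'\|>\varepsilon)\le\omega_\mu(\varepsilon)$.*

*Proof.* Strassen's theorem states that the minimum of $\pi(\|\mathbf u-\mathbf u'\|>\varepsilon)$ over such $\pi$ equals $\sup_A[\nu(A)-\nu'(A^\varepsilon)]$. Here $A$ ranges over closed sets and $A^\varepsilon$ is the closed $\varepsilon$-neighborhood of $A$. The difference is at most $\mu(A)$. Because the masses are equal, it is also at most $\nu'((A^\varepsilon)^c)\le\mu((A^\varepsilon)^c)$. The smaller of these two bounds is at most $\omega_\mu(\varepsilon)$. $\square$

**Lemma A.4.** *Assume $\varepsilon d^{1/4}\to\infty$. Let $\mathcal H$ be $\mathcal G$ or the $\sigma$-field generated by $\mathcal G$ and $\boldsymbol\theta_*$, and let $\mu$ be the law of one test input $\mathbf x$ given $\mathcal H$. Let $g,g'$ be affine functions with $\mathcal H$-measurable coefficients and $\mathbb E[g(\mathbf x)^4+g'(\mathbf x)^4]=O(1)$. Suppose that the law of $(g,g')$ under $\mu$ converges weakly, in probability, to a centered Gaussian law with unit variances.*

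*Then there is an $\mathcal H$-measurable $e$ with $\mathbb Ee\to0$ and the following property. Given $\mathcal H$, there is an exchangeable pair $(\mathbf x,\mathbf x^\star)$ with marginals $\mu$ such that*
$$\|\mathbf x^\star-\mathbf x\|\le\varepsilon,\qquad \mathbb E\big[(g(\mathbf x^\star)-g'(\mathbf x))^2\,\big|\,\mathcal H\big]\le e.$$

*Proof.* For an integer $L$, cut $[-L,L)$ into $2L^2$ intervals $I_k$ of length $1/L$. Let $A_{kl}=\{g\in I_k,\ g'\in I_l\}$ and $p_{kl}=\mu(A_{kl})$.

For each $k<l$, scale the restrictions of $\mu$ to $A_{kl}$ and $A_{lk}$ down to mass $\min\{p_{kl},p_{lk}\}$, and couple them by Lemma A.3. Discard the part at distance greater than $\varepsilon$, and add the mirror image of what remains. Finally, place all unused mass of $\mu$ on the diagonal.

The resulting pair is exchangeable, has marginals $\mu$, and respects the budget. On the coupled parts and on the sets $A_{kk}$, the values $g(\mathbf x^\star)$ and $g'(\mathbf x)$ lie in the same interval. The remaining probability is at most
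$$\zeta_L=1-\sum_{k,l}\min\{p_{kl},p_{lk}\}+4L^4\bar\omega.$$
By Cauchy–Schwarz, the required bound holds with
$$e_L=L^{-2}+\big(8\zeta_L\,\mathbb E[g^4+g'^4|\mathcal H]\big)^{1/2}.$$

The limiting law is exchangeable and has continuous marginals. With Eqn (4), this gives $\limsup_d\mathbb E\zeta_L\le2\,\mathbb P(|\mathcal N(0,1)|\ge L)$. Cauchy–Schwarz then gives $\lim_L\limsup_d\mathbb Ee_L=0$. Take $e=e_L$ with $L\to\infty$ slowly enough. $\square$

## A.3 PRELIMINARY: THE GAUSSIAN PROBLEM

We use the notation of Definition 3.3 and write $Z=rU$, where $U$ is uniform on the unit sphere. Define
$$w=h+f(r),\qquad t=\big(r-(1+2\beta)h\big)_+,\qquad p=\min\Big\{1,\frac12+\frac{r}{2\beta h}\Big\}.$$
Eqn (2) says that $\mathbb Et=\beta\mathbb Ew$. Checking the three ranges of $r$ separated by $\beta h$ and $(1+2\beta)h$ gives
$$r-f=t+\beta w(2p-1),\qquad ft=ht,\qquad f\cdot(2p-1)=f.\tag{5}$$
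Hence $\mathbb E[f(r-f)]=h\mathbb Et+\beta\mathbb E[fw]=\beta\mathbb Ew^2$. It follows that
$$\mathbb Ef^2+\beta\mathbb Ew^2=b\kappa_b,\qquad \mathbb E\big[(r-f)^2+\beta w^2\big]=b(1-\kappa_b).\tag{6}$$

We now define the attack on the scores. Given $Z$, let $\chi=-1$ with probability $p$ and $\chi=1$ otherwise. Independently, draw $r^\star$ from the law of $r$ reweighted by $t/\mathbb Et$. Put $Z^\star=r^\star\chi U$.

**Lemma A.5.** *For every bounded Borel map $G:\mathbb R^b\to\mathbb R^b$,*
$$\mathbb E\|G(Z)-Z\|^2+\beta\mathbb E\|G(Z^\star)-G(Z)\|^2\ge b(1-\kappa_b)+\mathbb E\|G(Z)-\Psi_b(Z)\|^2.$$

*Proof.* Every vector $\mathbf y$ satisfies $\|\mathbf y\|^2\ge2w\langle\chi U,\mathbf y\rangle-w^2$. The direction $\chi U$ is uniform and independent of $(r,r^\star)$. Therefore
$$\beta\mathbb E\big[w\langle\chi U,G(Z^\star)\rangle\big]=\beta\,\mathbb Ew\cdot\mathbb E\langle U,G(r^\star U)\rangle=\mathbb E\big[t\langle U,G(Z)\rangle\big].$$
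Using $\mathbb E[\chi|Z]=1-2p$ and Eqn (5), we obtain
$$\beta\mathbb E\|G(Z^\star)-G(Z)\|^2\ge2\,\mathbb E\langle Z-\Psi_b(Z),G(Z)\rangle-\beta\mathbb Ew^2.$$
Add $\mathbb E\|G(Z)-Z\|^2$ to both sides. The right side becomes $\mathbb E\|G(Z)-\Psi_b(Z)\|^2+b-\mathbb Ef^2-\beta\mathbb Ew^2$, and Eqn (6) completes the proof. $\square$

**Lemma A.6.** *The constants $\kappa_b$ satisfy Eqn (3).*

*Proof.* Apply Lemma A.5 to $G(\mathbf z)=\gamma\mathbf z/\|\mathbf z\|$ with $\gamma=\mathbb Er/(1+4\beta)$. Since $\|G(Z^\star)-G(Z)\|\le2\gamma$, we get $(1+4\beta)b\kappa_b\ge(\mathbb Er)^2$. Hölder's inequality gives $(\mathbb Er)^2\ge(\mathbb Er^2)^3/\mathbb Er^4=b^2/(b+2)$, which proves the lower bound.

Since $w\ge2f$, Eqn (6) and Cauchy–Schwarz give
$$b\kappa_b\ge(1+4\beta)\mathbb Ef^2\ge(1+4\beta)b\kappa_b^2.$$
Thus $(1+4\beta)\kappa_b\le1$. Strictness will follow from strict monotonicity.

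For $\mathbf z\in\mathbb R^{b+1}$, let $\mathbf z_{-j}$ omit coordinate $j$, keeping the original indices, and define
$$G_i(\mathbf z)=\frac1b\sum_{j\ne i}\Psi_b(\mathbf z_{-j})_i.$$
Jensen's inequality in each coordinate gives, for all $\mathbf z$ and $\mathbf z'$,
$$\|G(\mathbf z)-\mathbf z\|^2+\beta\|G(\mathbf z')-G(\mathbf z)\|^2\le\frac1b\sum_j\Big[\|\Psi_b(\mathbf z_{-j})-\mathbf z_{-j}\|^2+\beta\big(h_b+\|\Psi_b(\mathbf z_{-j})\|\big)^2\Big].$$
By Eqn (6), the Gaussian mean of the right side is $(b+1)(1-\kappa_b)$. Lemma A.5 in dimension $b+1$ therefore yields
$$(b+1)(\kappa_{b+1}-\kappa_b)\ge\mathbb E\|G(Z)-\Psi_{b+1}(Z)\|^2.$$
For large $T$, the norm of $G$ is $h_b$ at $(T,0,\dots,0)$ and $h_b\sqrt{(b+1)/b}$ at $(T,\dots,T)$. The norm of $\Psi_{b+1}$ is $h_{b+1}$ at both points. The two maps are continuous and not identical, so $\kappa_{b+1}>\kappa_b$. $\square$

## A.4 PROOF OF THEOREM 3.1

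We treat the three optimal risks in turn and then prove uniqueness.

*Proof for $R_{\rm Ad}$.* If $\rho=1$, then $\mathbf a=\mathbf m(B)$ almost surely, and the claim follows from Lemma A.1(ii). Assume $\rho<1$ and write $F=\mathbf a+sH$. Then
$$R^{\rm adv}(F)=\tau^2(1-q)+\frac{s^2}{b}\mathbb E\mathcal L(H)+o(1),$$
where
$$\mathcal L(H)=\mathbb E\Big[\|H(B)-\mathbf z(B)\|^2+\beta\sup_{B^\star}\|H(B^\star)-H(B)\|^2\,\Big|\,\mathcal G\Big].$$
It suffices to show that $\inf_H\mathbb E\mathcal L(H)/b=1-\kappa_b+o(1)$ and that $H=\Psi_b(\mathbf z)$ attains this value.

**Upper bound.** Let $\ell(r)=(r-f(r))^2+\beta(h+f(r))^2$. Since $\|\Psi_b\|\le h$, we have $\mathcal L(\Psi_b(\mathbf z))\le\mathbb E[\ell(\|\mathbf z\|)|\mathcal G]$.

The curve $r\mapsto(r-f(r),\sqrt\beta(h+f(r)))$ has squared speed $1$ or $\beta/(1+\beta)$, so $\sqrt\ell$ is 1-Lipschitz. Given $\mathcal G$, couple $\mathbf z$ coordinatewise with $Z\sim\mathcal N(0,\mathbf I_b)$ at squared cost $\sum_j\Lambda_j^2$. Minkowski's inequality and Eqn (6) give
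$$\big(\mathbb E\ell(\|\mathbf z\|)/b\big)^{1/2}\le\sqrt{1-\kappa_b}+(\mathbb E\Lambda_1^2)^{1/2}.$$
The last term tends to zero and does not depend on $b$.

**Lower bound for fixed $b$.** Fix $\eta>0$. Partition $\mathbb R^b$ into finitely many boxes $C_k$, possibly unbounded, with Gaussian masses $\gamma_k>0$ and Gaussian barycenters $\bar{\mathbf z}_k$. Choose them so that
$$\sum_k\mathbb E\big[\|Z-\bar{\mathbf z}_k\|^2\mathbf 1_{Z\in C_k}\big]\le\eta.$$
Let $\gamma_{kl}=\mathbb P(Z^\star\in C_l|Z\in C_k)$.

Condition on $\mathcal G$, and let $\mu$ be the law of $B$ on $\mathbb R^{db}$. For each $\delta>0$, the event $\{\bar\omega\le\delta,\ \sum_j\Lambda_j^2\le\delta\}$ has probability tending to one. We work on this event. Below, $o_\delta(1)$ denotes a term that tends to zero with $\delta$, uniformly on this event and uniformly in $d$ and $H$.

Let $A_k=\{\mathbf z(B)\in C_k\}$ and $\mu_k=\mu(\cdot|A_k)$. The boundaries of the boxes are Gaussian null sets, so
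$$\mu(A_k)=\gamma_k+o_\delta(1),\qquad \int\mathbf z\,d\mu_k=\bar{\mathbf z}_k+o_\delta(1).$$
Put $\alpha=\frac12\min_k\gamma_k$. For small $\delta$ we have $\alpha\mu_k\le\mu$ for all $k$. By Lemma A.3, there is a coupling $\pi_{kl}$ of $\mu_k$ and $\mu_l$ whose two points are more than $\varepsilon$ apart in $\mathbb R^{db}$ with probability at most $\delta/\alpha$.

The attack is as follows. Given $B\in A_k$, draw $l$ with probability $\gamma_{kl}$, and then draw $B'$ from $\pi_{kl}(\cdot|B)$. Output $B^\star=B'$ if $B'$ is within distance $\varepsilon$ of $B$, and $B^\star=B$ otherwise. Each column moves by at most $\varepsilon$.

If $\int\|H-\mathbf z\|^2d\mu\ge b$, then $\mathcal L(H)\ge b(1-\kappa_b)$ already holds. Otherwise, all the integrals $\int\|H\|^2d\mu_k$ are bounded by a constant that depends only on $b$ and the partition. Let $\mathbf y_k=\int H\,d\mu_k$, and let $G$ equal $\mathbf y_k$ on $C_k$. Jensen's inequality gives
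$$\int\|H-\mathbf z\|^2d\mu\ge\sum_k\gamma_k\|\mathbf y_k-\bar{\mathbf z}_k\|^2-o_\delta(1)\ge\mathbb E\|G(Z)-Z\|^2-\eta-o_\delta(1).$$
Given $(k,l)$, the mean of $H(B^\star)-H(B)$ is $\mathbf y_l-\mathbf y_k+o_\delta(1)$, by Cauchy–Schwarz on the event $B^\star\ne B'$. Jensen's inequality again gives
$$\mathbb E\big[\|H(B^\star)-H(B)\|^2\,\big|\,\mathcal G\big]\ge\sum_{k,l}\gamma_k\gamma_{kl}\|\mathbf y_l-\mathbf y_k\|^2-o_\delta(1)=\mathbb E\|G(Z^\star)-G(Z)\|^2-o_\delta(1).$$
By Lemma A.5, $\mathcal L(H)\ge b(1-\kappa_b)-\eta-o_\delta(1)$ on our event. Outside it, $\mathcal L(H)\ge0$. Take expectations, and let $d\to\infty$, then $\delta\to0$, and then $\eta\to0$.

**Lower bound for growing $b$.** Apply Lemma A.4 to each input with $(g,g')=(z_j,-z_j)$, independently over $j$ given $\mathcal G$. The pair $(B,B^\star)$ is conditionally exchangeable. Let $\boldsymbol\delta_z=\mathbf z(B)-\mathbf z(B^\star)$ and $\boldsymbol\delta_H=H(B)-H(B^\star)$. The parallelogram identity gives
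$$\mathbb E\big[\|\boldsymbol\delta_z\|^2\,\big|\,\mathcal G\big]\ge\sum_j(4S_j-e_j).\tag{7}$$
The right side has mean $b(4-o(1))$, uniformly in $b$.

By exchangeability, the first term of $\mathcal L(H)$ is the conditional mean of $\frac12\|H(B)-\mathbf z(B)\|^2+\frac12\|H(B^\star)-\mathbf z(B^\star)\|^2$. Therefore
$$\mathcal L(H)\ge\mathbb E\Big[\tfrac14\|\boldsymbol\delta_H-\boldsymbol\delta_z\|^2+\beta\|\boldsymbol\delta_H\|^2\,\Big|\,\mathcal G\Big]\ge\frac{\beta}{1+4\beta}\mathbb E\big[\|\boldsymbol\delta_z\|^2\,\big|\,\mathcal G\big].$$
It follows that $\mathbb E\mathcal L(H)/b\ge1-\frac1{1+4\beta}-o(1)$. By Eqn (3), this equals $1-\kappa_b-o(1)$ when $b\to\infty$.

Every subsequence of batch sizes has a further subsequence that is constant or tends to infinity. The two lower bounds therefore cover all sequences. $\square$

*Proof for $R_{\rm Fix}$.* For a fixed rule, the supremum separates over the inputs, so the risk is an average of $b$ single-input risks. In each of them, the views of the other inputs are independent randomness on which we may condition. Hence $R_{\rm Fix}$ equals $R_{\rm Ad}$ at batch size one. $\square$

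*Proof for $R_{\rm Lin}$.* It again suffices to take $b=1$. Put $\gamma=\beta\varepsilon^2$, $\bar{\mathbf x}=\mathbb E[\mathbf x|\mathbf v]$ and $\boldsymbol\Sigma=\mathbb E[\mathbf x\mathbf x^\top|\mathbf v]=\bar{\mathbf x}\bar{\mathbf x}^\top+\mathbf K$, where $\mathbf K$ is diagonal. By Lemma A.1(ii), the quantity to compute given $\mathcal G$ is
$$\min_{\boldsymbol\theta}\Big\{(\boldsymbol\theta-\widehat{\boldsymbol\theta})^\top\boldsymbol\Sigma(\boldsymbol\theta-\widehat{\boldsymbol\theta})+\gamma\|\boldsymbol\theta\|^2\Big\}=\mathbb E[m^2|\mathcal G]-J,$$
where $J=(\boldsymbol\Sigma\widehat{\boldsymbol\theta})^\top(\boldsymbol\Sigma+\gamma\mathbf I)^{-1}\boldsymbol\Sigma\widehat{\boldsymbol\theta}$.

We have $\mathbb E\|\mathbf K\|_F^2\le M/d$, $\mathbb E\|\mathbf K\widehat{\boldsymbol\theta}\|^2\le M\tau^2/d$ and ${\rm Var}\|\bar{\mathbf x}\|^2\le M/d$. Since $\boldsymbol\Sigma\widehat{\boldsymbol\theta}=a\bar{\mathbf x}+\mathbf K\widehat{\boldsymbol\theta}$, it follows that
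$$J-\frac{a^2\rho}{\rho+\gamma}\to0\quad\text{in probability}.$$
Both $J$ and $a^2$ lie between $0$ and $\mathbb E[m^2|\mathcal G]$, which is bounded in $L^2$. The convergence therefore holds in $L^1$. Finally, $\mathbb Em^2\to\tau^2q$ and $\mathbb Ea^2=\rho\,\mathbb E\|\widehat{\boldsymbol\theta}\|^2/d\to\rho\tau^2q$, which gives the formula. $\square$

*Proof of uniqueness.* The natural risk is quadratic in $F$, and the attack term is convex. Hence
$$R_{\rm Ad}\le R^{\rm adv}\Big(\frac{F+F_{\rm opt}}2\Big)\le\frac{R^{\rm adv}(F)+R^{\rm adv}(F_{\rm opt})}2-\frac1{4b}\mathbb E\|F(B)-F_{\rm opt}(B)\|^2.$$
If both rules have risk $R_{\rm Ad}+o(1)$, the last term tends to zero. $\square$

## A.5 PROOF OF THEOREM 3.2

Here $\mathbf a=0$, $s=\tau\sqrt q$ and $\mathbf m=s\mathbf z$.

*Proof of (a).* Moving the conditional expectation over $\boldsymbol\theta_*$ inside the supremum gives
$$R^{\rm wc}(F)\ge\tau^2(1-q)-o(1)+\frac1b\mathbb E\sup_{B^\star}\|F(B^\star)-\mathbf m(B)\|^2.$$
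Take the exchangeable pair from Eqn (7). The supremum is at least the average of its values at $B$ and $B^\star$. By exchangeability, its conditional mean is at least that of
$$\tfrac12\|F(B)-\mathbf m(B)\|^2+\tfrac12\|F(B)-\mathbf m(B^\star)\|^2\ge\tfrac14s^2\|\boldsymbol\delta_z\|^2.$$
Eqn (7) now gives the first inequality.

For the second, condition on $(D,\boldsymbol\theta_*)$ and take $g(\mathbf x)=\mathbf x^\top\widehat{\boldsymbol\theta}/s$ and $g'(\mathbf x)=-\mathbf x^\top\boldsymbol\theta_*/\tau$. Their fourth moments are bounded, and their conditional variances tend to one in probability. The posterior covariance is at most $\tau^2\mathbf I$, so $\mathbb E(\widehat{\boldsymbol\theta}^\top(\boldsymbol\theta_*-\widehat{\boldsymbol\theta})/d)^2=O(1/d)$. Their conditional covariance therefore tends to $-\sqrt q$. Lyapunov's theorem, used as in Lemma A.1, verifies the remaining hypothesis of Lemma A.4.

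Apply that lemma independently to each input, and write
$$(1+\sqrt q)B^\top\boldsymbol\theta_*=\big[B^\top\boldsymbol\theta_*-F(B^\star)\big]+\big[F(B^\star)-\mathbf m(B^\star)\big]+\big[\mathbf m(B^\star)+\sqrt q\,B^\top\boldsymbol\theta_*\big].$$
The batch $B^\star$ has the same conditional law as $B$. The last bracket has entries $s(g(\mathbf x_j^\star)-g'(\mathbf x_j))$. Apply Minkowski's inequality, first conditionally and then over $(D,\boldsymbol\theta_*)$, and divide by $\sqrt b$. This gives
$$(1+\sqrt q)\tau\le\sqrt{R^{\rm wc}(F)}+\sqrt{\mathcal E(F)}+s\sqrt{\mathbb Ee}.\qquad\square$$

*Proof of (b).* When $\mathbf m=0$, let the rule use any fixed direction. Its output always has norm $\gamma s\sqrt b$, so $\sqrt{R^{\rm wc}}\le\tau+\gamma s$. The coupling in the upper bound of Section A.4 shows that $\|\mathbf z\|/\sqrt b\to1$ in $L^2$. Hence
$$\mathcal E=s^2\,\mathbb E\big(\|\mathbf z\|/\sqrt b-\gamma\big)^2\to s^2(1-\gamma)^2.$$
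Part (a) gives the matching lower bound on $R^{\rm wc}$. $\square$

*Proof of (c).* Suppose that $R^{\rm wc}\le K$ along a subsequence. For fixed rules, both risks are averages over $j$. By Markov's inequality, some index has worst-case error at most $3K$ and excess risk at most $3\mathcal E$. We may therefore assume $b=1$.

Let $\mu$ be the law of $\mathbf x$. Fix $T$ and put $A=\{\mathbf u:F(\mathbf u)>T\}$. Then
$$\mu(A)\ge\mu(m>T+1)-\int(F-m)^2d\mu,$$
and the right side converges in probability to a positive constant. By Lemma A.2, the set of points at distance greater than $\varepsilon/2$ from $A$ has measure tending to zero in probability. Thus the attacker can reach $A$ with probability tending to one. Since $T$ is arbitrary and $\mathbf x^\top\boldsymbol\theta_*$ is bounded in probability, the worst-case error diverges, a contradiction. $\square$

# B SMALL BUDGETS

The following theorem shows that $d^{-1/4}$ is the exact threshold under our moment assumptions. Its proof rounds binary inputs, as Schmidt et al. (2018) do for $\ell_\infty$ attacks.

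**Theorem B.1** (Sharp Threshold). *Let $\mathbf x$ be uniform on $\{\pm1/\sqrt d\}^d$, with no trusted view.*

*(a) If $\varepsilon d^{1/4}\to0$, then $R_{\rm Fix}\to\tau^2(1-q)$.*

*(b) If $\varepsilon d^{1/4}$ is bounded, then $\limsup R_{\rm Fix}<\tau^2(1-q\kappa_1)$.*

**Remark.** If $\varepsilon d^{1/4}$ does not tend to infinity, part (b) applies along a subsequence. The conclusion of Theorem 3.1 then fails for this input law.

## B.1 PROOF OF THEOREM B.1

We may take $b=1$. With the convention ${\rm sign}(0)=1$, an attack changes the signs of at most $\varepsilon^2d$ coordinates.

*Proof of (a).* Clip the coordinates of $\widehat{\boldsymbol\theta}$ to $[-T,T]$, and apply the resulting linear model to ${\rm sign}(\mathbf x^\star)/\sqrt d$. The excess natural risk is at most $3\tau^4/T^2$. An attack changes the prediction by at most $2T\varepsilon^2\sqrt d$. Let $T\to\infty$ slowly enough and use Lemma A.1(ii), which also gives the matching lower bound. $\square$

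*Proof of (b).* Given $\mathbf X$, the mean of $\|\widehat{\boldsymbol\theta}\|_1/(sd)$ is at least $\tau\sqrt{2/\pi}\,{\rm Tr}\,\mathbf P/(sd)$, which converges to $\sqrt{2q/\pi}$. Its variance is $O(1/d)$ by the Gaussian Poincaré inequality.

Put $\gamma=\sqrt q/2<\sqrt{2q/\pi}$. Choose $\boldsymbol\chi\in\{\pm1\}^d$ so that $\boldsymbol\chi^\top\widehat{\boldsymbol\theta}/(sd)$ is as close as possible to $\gamma$. Flipping one sign at a time moves this ratio from $\|\widehat{\boldsymbol\theta}\|_1/(sd)$ to its negative, in steps of size at most $2\|\widehat{\boldsymbol\theta}\|/(sd)\to0$. The chosen ratio therefore converges to $\gamma$ in probability.

Let $S(\mathbf u)=\boldsymbol\chi^\top{\rm sign}(\mathbf u)/\sqrt d$. An attack changes $S$ by at most $K=\sup_d2\varepsilon^2\sqrt d<\infty$. By Lyapunov's theorem, $(z(\mathbf x),S(\mathbf x))$ converges in law to a Gaussian pair $(Z,S_\infty)$ with standard marginals and correlation $\gamma$.

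For $\eta\ge0$ and a threshold $L$, consider
$$H(\mathbf u)=\Psi_1(z(\mathbf u))+\eta\mathbf 1_{S(\mathbf u)>L}.$$
Bounding downward and upward changes separately gives $\mathbb E\mathcal L(H)\le\mathbb E\varphi_\eta(z,S)$, where
$$\varphi_\eta(z,S)=\big(z-\Psi_1(z)-\eta\mathbf 1_{S>L}\big)^2+\beta\max\big\{h+\Psi_1(z)+\eta\mathbf 1_{S>L},\ h-\Psi_1(z)+\eta\mathbf 1_{S>L-K}\big\}^2.$$
This function is continuous almost everywhere and grows quadratically in $z$. Since $\mathbb Ez^4=O(1)$, its mean converges to $I(\eta)=\mathbb E\varphi_\eta(Z,S_\infty)$. Eqn (6) gives $I(0)=1-\kappa_1$.

We have $\mathbb E[Z|S_\infty]=\gamma S_\infty$, and $\Psi_1(Z)\le0$ exactly when $Z\le\beta h$. By dominated convergence, the right derivative at zero satisfies
$$I'(0)\le\big(-2(\gamma L-h)+4\beta h\big)\mathbb P(S_\infty>L)+4\beta h\,\mathbb P(S_\infty>L-K,\ Z\le\beta h).$$
The last event implies $S_\infty-\gamma Z>L-K-\gamma\beta h$. The Gaussian variable $S_\infty-\gamma Z$ has variance $1-\gamma^2<1$, so this event has probability $o(\mathbb P(S_\infty>L))$ as $L\to\infty$.

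Thus $I'(0)<0$ for a large fixed $L$, and $I(\eta)<1-\kappa_1$ for some fixed $\eta>0$. The fixed rule $sH$ then gives
$$\limsup R_{\rm Fix}\le\tau^2(1-q)+\tau^2q\,I(\eta)<\tau^2(1-q\kappa_1).\qquad\square$$
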